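\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dht}{dh}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The heights needed for disjunctive well-foundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relation is disjunctively well-founded if it is a finite union of well-founded relations. We ask how high these relations must be when their union is not transitive. For primitive recursive relations, the least sufficient heights above $\omega$ are exactly the ordinals $\omega^{\omega^\gamma}>\omega$ which are the least type of a well-order in some $\Sigma^1_1$ class of linear orders. They include $\ck$, and their supremum is $\delta^1_2$. For the same relations, disjunctive well-foundedness is $\Sigma^1_2$-complete, and its restriction to height $\omega$ is $\Sigma^1_1$-complete. We transfer these results to the versions of the Termination Theorem in which only states at prescribed distances are compared.
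\end{abstract}

\section{Introduction}

The Termination Theorem of Podelski and Rybalchenko \cite{PR} reduces the termination of a program to a covering problem: one has to include the transitive closure of its transition relation, on the accessible states, in a finite union of well-founded relations. Such a union is called \emph{disjunctively well-founded}. Berardi, Oliva and Steila \cite{BOS} studied unions of relations of height $\omega$. They showed that $k$ such relations bound the height of the program by $\omega^k$, and they related these transition invariants to the primitive recursive functions. For arbitrary heights the optimal bound is the natural product, as proved by Delhomm\'e \cite{Del} and by Blass and Gurevich \cite{BG}.

In all these results the relation being covered is transitive. A transition invariant need not be transitive, and neither need a part of the transitive closure. So let $T$ be any relation, and call \emph{disjunctive height} of $T$ the least $\alpha$, if there is one, such that $T$ is a finite union of relations of height at most $\alpha$. If $T$ is primitive recursive and transitive, this ordinal exists exactly when $T$ is well-founded, which is a $\Pi^1_1$ condition, and it is a computable ordinal. What can the disjunctive height of a primitive recursive relation be if we drop transitivity?

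We prove that an ordinal above $\omega$ occurs if and only if it has the form $\omega^{\omega^\gamma}$ and is the least type of a well-order in some $\Sigma^1_1$ class of linear orders of $\NN$ (Theorem \ref{thm:spectrum}). The first non-computable ordinal $\ck$ occurs, and so does the height of the least transitive model of ZFC, if there is such a model. The supremum of these heights is $\delta^1_2$, the supremum of the types of the $\Delta^1_2$ well-orders. We also prove that, for primitive recursive relations, disjunctive well-foundedness is $\Sigma^1_2$-complete, while being a finite union of relations of height $\omega$ is $\Sigma^1_1$-complete (Theorem \ref{thm:complete}). Both statements remain true if the number of relations is any fixed $k\geq2$.

As an application we consider how much of the transitive closure an invariant has to cover. Call a set $D$ of positive integers \emph{sound} if the Termination Theorem stays true when we cover only the pairs of states which are $d$ steps apart, for $d\in D$. The even numbers are sound and the odd numbers are not. For primitive recursive $D$, soundness is $\Pi^1_2$-complete, and soundness for invariants of height $\omega$ is $\Pi^1_1$-complete. The first height at which such a set fails to be sound may be any of the ordinals above (Theorem \ref{thm:distances}).

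Without transitivity, the $H$-closure Theorem of Berardi and Steila \cite{BS} still gives a necessary condition.
\begin{center}
{\em A sequence is homogeneous for $T$ if $T$ leads in one step from each term to each later term. $T$ is $H$-well-founded if no infinite sequence is homogeneous.}
\end{center}
Every disjunctively well-founded relation is $H$-well-founded; this implication is equivalent to the Termination Theorem over $\mathsf{RCA}_0$ \cite{SY}. The converse fails for the familiar shift relation $(p,q)\to(q,r)$, where $p<q<r$, by Ramsey's Theorem for triples. Our lower bounds hold already for relations with no homogeneous sequence of length three. They also show that no countable list of forbidden patterns can repair the converse (Corollary \ref{cor:obstructions}).

The closest completeness theorems we know are those of Marcone \cite{Mar} and of Todor\v{c}evi\'c and Vidny\'anszky \cite{TV}. Marcone proved that the better quasi-orders form a $\Pi^1_2$-complete set. There the $\Sigma^1_2$ witness is a bad array, which generalizes the shift relation and obstructs a cover, whereas here the witness is the cover. Todor\v{c}evi\'c and Vidny\'anszky proved that finite Borel chromatic number is $\boldsymbol\Sigma^1_2$-complete, a result about uncountable graphs. Infinite monochromatic paths with steps in a set $D$ were studied by Guerreiro, Ruzsa and Silva \cite{GRS}, for colourings of vertices. We borrow one idea from the hardness of approximate colouring \cite{DRS,BBKO}: to decode a colouring of a large product into a bounded set of coordinates.

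The proof has three steps, and it is classical. First we attach to an ordinal-valued function of several integer variables a limit and a distinguished variable, its pivot. Then, given a forest $S(x)$ for each $x\in2^\NN$, we define one countable relation $T_S$ whose steps must make progress at all $x$ simultaneously. Finally we use the pivots of a cover of $T_S$ to build a transitive relation, to which the known bounds apply. The outcome is that, for infinite $\alpha$, the disjunctive height of $T_S$ is at most $\alpha$ if and only if some $S(x)$ is well-founded of height less than $\alpha^\omega$. The results above are derived from this equivalence.

\section{The disjunctive height of a relation}

We begin with some conventions. For a relation $T$ on a set $V$ we write $v\to w$ if $w$ is a successor of $v$, and we call this pair a \emph{step}. We put $\rk(v)=\infty$ if an infinite chain of steps starts at $v$, and otherwise
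\[
 \rk(v)=\sup\{\rk(w)+1: v\to w\}.
\]
The \emph{height} of $T$ is $|T|=\sup\{\rk(v)+1:v\in V\}$, where $\infty=\infty+1$ is above all ordinals. Thus $T$ is well-founded if and only if $|T|<\infty$. By ``height $\omega$'' we mean height at most $\omega$. We say that $T$ is \emph{triangle-free} if there are no $u,v,w$, distinct or not, with $u\to v$, $v\to w$ and $u\to w$.

\begin{definition}
A \emph{cover} of $T$ is a finite list of maps $f_1,\dots,f_k$ from $V$ to the ordinals such that every step $v\to w$ satisfies $f_i(w)<f_i(v)$ for some $i$. It is an \emph{$\alpha$-cover} if all values are less than $\alpha$. If $T$ has a cover, its \emph{disjunctive height} $\dht(T)$ is the least $\alpha$ for which it has an $\alpha$-cover.
\end{definition}

Taking rank functions, we see that $T$ is a union of $k$ relations of height at most $\alpha$ if and only if it has an $\alpha$-cover with $k$ maps. We will use twice the following remark: if $c:V\to\{0,\dots,m\}$, then every step which changes $c$ decreases one of the maps $c$ and $m-c$.

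\begin{lemma}\label{lem:digits}
Let $\alpha$ be infinite. If $T$ has a $\beta$-cover and $\beta<\alpha^\omega$, then $T$ has an $\alpha$-cover. In particular, every infinite disjunctive height has the form $\omega^{\omega^\gamma}$.
\end{lemma}

\begin{proof}
Choose $n$ with $\beta\leq\alpha^n$, and replace each map by its $n$ digits in base $\alpha$. If a value decreases, so does one of its digits. For the second claim, let $\beta=\dht(T)$ be infinite and let $\alpha=\omega^{\omega^\gamma}$ be the largest ordinal of this form with $\alpha\leq\beta$. Then $\beta<\omega^{\omega^{\gamma+1}}=\alpha^\omega$, so $\beta=\alpha$ by minimality.
\end{proof}

We use the following known theorem \cite{Del,BG}: if a transitive relation is included in a union of well-founded relations of heights $\alpha_1,\dots,\alpha_k$, then it is well-founded, and its height is at most the natural product $\alpha_1\otimes\dots\otimes\alpha_k$. For infinite $\alpha$ the ordinal $\alpha^\omega$ has the form $\omega^{\omega^\gamma}$, so the ordinals below it are closed under natural sum and natural product. Hence we have:

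\begin{proposition}\label{prop:transitive}
If $\alpha$ is infinite and $T$ is a transitive relation with an $\alpha$-cover, then $|T|<\alpha^\omega$.
\end{proposition}

\subsection{From ordinal-valued functions to pivots}

Fix a non-principal ultrafilter $\mathcal U$ on $\NN$. A property $\Phi$ holds \emph{for almost all} $z_1,\dots,z_m$ if
\[
 \{z_1:\{z_2:\cdots\{z_m:\Phi(z_1,\dots,z_m)\}\in\mathcal U\cdots\}\in\mathcal U\}\in\mathcal U .
\]
This defines an ultrafilter on $\NN^m$. The order of the variables matters, but we may insert anywhere a variable on which $\Phi$ does not depend. For every constant $c$, almost all tuples satisfy $c<z_1<\dots<z_m$.

Let $g$ be a map from $\NN^m$ to the ordinals. For $0\leq e\leq m$, let $g_e(z_1,\dots,z_e)$ be the least ordinal $\xi$ such that $g(z_1,\dots,z_m)\leq\xi$ for almost all $z_{e+1},\dots,z_m$. Thus $g_0$ is an ordinal and $g_m=g$. Two facts follow at once from the definition:
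\begin{itemize}
\item $g_e\leq g_0$ for almost all $z_1,\dots,z_e$;
\item if $\xi<g_e(z_1,\dots,z_e)$, then $\xi<g$ for almost all $z_{e+1},\dots,z_m$.
\end{itemize}

\begin{definition}
The \emph{limit} of $g$ is $g_0$. The \emph{pivot} of $g$ is the first variable $z_e$ such that $g_e<g_0$ almost everywhere, if there is one.
\end{definition}

If $g$ has no pivot, it is almost everywhere equal to its limit. As an example, $g(z_1,z_2,z_3)=\omega\cdot z_2+z_3$ has limit $\omega^2$ and pivot $z_2$.

\begin{lemma}\label{lem:compare}
Let $\bar z$ and $\bar z'$ be sublists, possibly overlapping, of a list of variables $\bar w=w_1,\dots,w_m$. Let $g(\bar z)$ and $g'(\bar z')$ have limits $\lambda\leq\lambda'$. Assume that either neither function has a pivot, or both have one and the pivot of $g'$ comes strictly later in $\bar w$ than the pivot of $g$. Then $g(\bar z)\leq g'(\bar z')$ for almost all $\bar w$.
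\end{lemma}

\begin{proof}
If $\lambda<\lambda'$, then $g\leq\lambda<g'$ almost everywhere. If $\lambda=\lambda'$ and there are no pivots, then $g=\lambda=g'$ almost everywhere.

Assume that $\lambda=\lambda'$ and that the pivot of $g$ is $z_e=w_r$. Let $z'_1,\dots,z'_d$ be the variables of $\bar z'$ which occur among $w_1,\dots,w_r$. The pivot of $g'$ comes after them. So for almost all $w_1,\dots,w_r$ we have
\[
 \xi:=g_e(z_1,\dots,z_e)<\lambda=g'_d(z'_1,\dots,z'_d).
\]
For each such choice, $g\leq\xi<g'$ for almost all $w_{r+1},\dots,w_m$.
\end{proof}

\section{A lower bound for the disjunctive height}

We write $2^n$ for the set of binary strings of length $n$, and $\leq$ for its lexicographic order. The first $n$ bits of a string or of a point $x\in2^\NN$ are denoted by $x\res n$.

\subsection{From families of forests to relations}

A \emph{forest} is a set of non-empty finite sequences of natural numbers, closed under non-empty prefixes. We regard it as a relation, with a step from each member to each of its proper extensions in the forest.

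\begin{definition}
A \emph{family} $S$ assigns a forest $S(\sigma)$ to each binary string $\sigma$, in such a way that $S(\sigma)\subseteq S(\sigma')$ whenever $\sigma$ is a prefix of $\sigma'$. For $x\in2^\NN$ we put
\[
 S(x)=\bigcup_n S(x\res n),\qquad\text{and}\qquad \mu(S)=\min_{x\in2^\NN}|S(x)| .
\]
The family is \emph{primitive recursive} if the predicate $\tau\in S(\sigma)$ is.
\end{definition}

So $\mu(S)<\infty$ if and only if some $S(x)$ is well-founded. A \emph{label} is either a natural number or a non-empty finite sequence of natural numbers. For labels $t,t'$ we write $t\rhd t'$ in the following three cases:
\begin{itemize}
\item both are numbers and $t>t'$;
\item $t$ is a number, $t'$ is a sequence, and $t$ exceeds the first entry of $t'$;
\item both are sequences and $t'$ properly extends $t$.
\end{itemize}

\begin{definition}[the relation $T_S$]
A \emph{state} is a tuple $v=(n,a,b,p,q)$, where $n,p,q\in\NN$, $p<q$, and $a,b$ are functions on $2^n$ with
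\[
 a(\sigma)\in\NN,\qquad b(\sigma)\in\NN\cup S(\sigma).
\]
There is a step of $T_S$ from $v$ to $v'=(n',a',b',p',q')$ if $n<n'$, $q=p'$, and every $\sigma'\in2^{n'}$ satisfies
\begin{equation}\label{eq:step}
 a(\sigma'\res n)>a'(\sigma')\quad\text{or}\quad b(\sigma'\res n)\rhd b'(\sigma').
\end{equation}
\end{definition}

States are finite objects, so we may regard $T_S$ as a relation on $\NN$. If $S$ is primitive recursive then so is $T_S$, uniformly. The components $p,q$ are there only for the next lemma.

\begin{lemma}\label{lem:triangle}
$T_S$ is triangle-free.
\end{lemma}

\begin{proof}
The steps $v\to v'$, $v\to v''$ and $v'\to v''$ would give $p'=q=p''=q'$, against $p'<q'$.
\end{proof}

For the rest of this section we fix an infinite ordinal $\alpha$ and an $\alpha$-cover $f_1,\dots,f_k$ of $T_S$. We want to prove that $\mu(S)<\alpha^\omega$.

\subsection{Marking finitely many points}

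\begin{definition}
A \emph{marking} is a function $s$ with a finite domain $X_s\subseteq2^\NN$, such that $s(x)\in S(x)$ for all $x\in X_s$. A number $n$ is \emph{large for $s$} if the strings $x\res n$, for $x\in X_s$, are pairwise distinct and satisfy $s(x)\in S(x\res n)$. In this case these strings are called \emph{marked}, and the other strings in $2^n$ are called \emph{free}.
\end{definition}

All sufficiently big numbers are large for $s$. Let $n$ be large for $s$, and let $\sigma^1<\dots<\sigma^r$ be the free strings. We introduce the variables
\[
 A_{\sigma^1},\dots,A_{\sigma^r},\ B_{\sigma^r},\dots,B_{\sigma^1},\ P,\ Q,
\]
in this order. It is essential that the first two groups run in opposite directions. Every assignment of natural numbers with $P<Q$ gives a state $v_{s,n}=(n,a,b,P,Q)$, where
\[
 (a(\sigma),b(\sigma))=
 \begin{cases}
  (A_\sigma,B_\sigma)&\text{if $\sigma$ is free},\\
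  (P,s(x))&\text{if $\sigma=x\res n$ with $x\in X_s$}.
 \end{cases}
\]
So $f_i(v_{s,n})$ is an ordinal-valued function of these variables; we give it the value $0$ when $P\geq Q$. Let $\lambda_i(s,n)\leq\alpha$ be its limit. The \emph{kind} of $i$ at $(s,n)$ is the letter $A$, $B$, $P$ or $Q$ of its pivot, or ``none'' if there is no pivot. If the kind is $A$ or $B$, we denote by $\sigma_i(s,n)$ the subscript of the pivot. This is always a free string.

The \emph{pattern} of $(s,n)$ consists of the kinds of $1,\dots,k$, together with the set of pairs $(i,j)$ for which $\sigma_i(s,n)$ and $\sigma_j(s,n)$ are defined and $\sigma_i(s,n)\leq\sigma_j(s,n)$. There are only finitely many patterns.

We say that a marking $s'$ \emph{prolongs} $s$ if $X_s\subseteq X_{s'}$ and $s'(x)$ properly extends $s(x)$ for every $x\in X_s$.

\begin{lemma}\label{lem:shuffle}
Let $s'$ prolong $s$, and let $n<n'$ be large for both markings. Assume that $(s,n)$ and $(s',n')$ have the same pattern and that $\lambda_i(s,n)\leq\lambda_i(s',n')$ for all $i$. Then $\sigma_i(s,n)=\sigma_i(s',n')\res n$ for some $i$ of kind $A$.
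\end{lemma}

\begin{proof}
We write $\sigma_i=\sigma_i(s,n)$ and $\sigma'_i=\sigma_i(s',n')$, and we put primes on the variables of $(s',n')$. We identify $P'$ with $Q$ and merge the two lists of variables into one list, made of three blocks.
\begin{itemize}
\item The first block consists of the $A_\sigma$ and the $A'_{\sigma'}$. We place $A'_{\sigma'}$ after $A_\sigma$ exactly when
\begin{equation}\label{eq:A}
 \sigma\leq\sigma_i\ \text{ and }\ \sigma'_i\leq\sigma'\quad\text{for some $i$ of kind $A$}.
\end{equation}
\item The second block consists of the $B_\sigma$ and the $B'_{\sigma'}$. We place $B'_{\sigma'}$ after $B_\sigma$ exactly when
\begin{equation}\label{eq:B}
 \sigma_j\leq\sigma\ \text{ and }\ \sigma'\leq\sigma'_j\quad\text{for some $j$ of kind $B$}.
\end{equation}
\item The third block is $P,\ Q=P',\ Q'$.
\end{itemize}
In each of the first two blocks, the unprimed variables which must precede a given primed variable form an initial segment of their group. This segment does not shrink as we move along the primed group. So the merge exists and preserves the order of both lists.

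Whenever $i$ has a pivot, its primed pivot comes strictly after its unprimed pivot. Put $v=v_{s,n}$ and $v'=v_{s',n'}$. By Lemma \ref{lem:compare}, almost all assignments satisfy $f_i(v)\leq f_i(v')$ for every $i$. Choose one which moreover is strictly increasing along the merged list, and whose values exceed the first entries of all the sequences $s'(x)$.

Since the $f_i$ form a cover, there is no step from $v$ to $v'$. We have $n<n'$ and $q=p'$, so \eqref{eq:step} fails at some $\sigma'$. Let $\sigma=\sigma'\res n$. Three cases are impossible.
\begin{itemize}
\item Both strings are marked, say $\sigma=x\res n$ and $\sigma'=x'\res n'$ with $x\in X_s$ and $x'\in X_{s'}$. Then $x=x'$, because $n$ is large for $s'$. So $b(\sigma)=s(x)\rhd s'(x)=b'(\sigma')$.
\item $\sigma$ is free and $\sigma'$ is marked. Then $b(\sigma)=B_\sigma\rhd b'(\sigma')$, by the choice of the assignment.
\item $\sigma$ is marked and $\sigma'$ is free. Then $a(\sigma)=P>A'_{\sigma'}=a'(\sigma')$.
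\end{itemize}
Hence both strings are free, and the failure of \eqref{eq:step} means that both \eqref{eq:A} and \eqref{eq:B} hold. For some $i$ of kind $A$ and some $j$ of kind $B$ we get
\[
 \sigma_j\leq\sigma\leq\sigma_i,\qquad \sigma'_i\leq\sigma'\leq\sigma'_j .
\]
The patterns are equal, so the first chain gives $\sigma'_j\leq\sigma'_i$ and the second gives $\sigma_i\leq\sigma_j$. Therefore $\sigma=\sigma_i$ and $\sigma'=\sigma'_i$, as required.
\end{proof}

\subsection{From a cover to a transitive relation}

Now we let $n$ tend to infinity. For each marking $s$ we choose an infinite set $N_s$ of numbers large for $s$, such that along $N_s$:
\begin{enumerate}
\item the pattern of $(s,n)$ is constant;
\item each $\lambda_i(s,n)$ is non-decreasing in $n$;
\item for each $i$ of kind $A$, the strings $\sigma_i(s,n)$ converge bit by bit to a point $x_i(s)\in2^\NN$;
\item for each $i$ of kind $A$, the equation $\sigma_i(s,n)=x_i(s)\res n$ holds either always or never. If it holds always, we call $i$ \emph{exact} for $s$.
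\end{enumerate}
We obtain $N_s$ by passing to a subsequence finitely many times. For 1 and 4 we use the pigeonhole principle, and for 3 the compactness of $2^\NN$. For 2 we use that every sequence of ordinals has a non-decreasing subsequence.

The \emph{type} of $s$ consists of the constant pattern and of the set of exact indices. There are finitely many types. We also put
\[
 \Lambda_i(s)=\sup\{\lambda_i(s,n)+1:n\in N_s\}\leq\alpha+1 .
\]

\begin{definition}
The relation $M$ on markings has a step from $s$ to $s'$ if $s'$ prolongs $s$ and $X_{s'}$ contains all the points $x_i(s)$.
\end{definition}

Prolongation is transitive and never shrinks the domain, so $M$ is transitive.

\begin{lemma}\label{lem:M}
If $s\to s'$ is a step of $M$ and $s,s'$ have the same type, then $\Lambda_i(s')<\Lambda_i(s)$ for some $i$.
\end{lemma}

\begin{proof}
Assume that $\Lambda_i(s)\leq\Lambda_i(s')$ for all $i$. Let $n\in N_s$ be large for $s'$. Since $\lambda_i(s,n)<\Lambda_i(s')$, properties 2 and 3 give $n'>n$ in $N_{s'}$ such that
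\[
 \lambda_i(s,n)\leq\lambda_i(s',n')\ \text{ for all $i$},\qquad
 \sigma_i(s',n')\res n=x_i(s')\res n\ \text{ for all $i$ of kind $A$}.
\]
By Lemma \ref{lem:shuffle}, some $i$ of kind $A$ satisfies $\sigma_i(s,n)=x_i(s')\res n$.

One index $i$ does so for infinitely many $n\in N_s$. For this index $x_i(s)=x_i(s')$, and $i$ is exact for $s$. The types are equal, so $i$ is exact for $s'$ too. Thus for $n'\in N_{s'}$ we have
\[
 \sigma_i(s',n')=x_i(s')\res n'=x_i(s)\res n' .
\]
The string on the left is free for $s'$. The string on the right is marked for $s'$, because $x_i(s)\in X_{s'}$. This is a contradiction.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $S$ be a family and let $\alpha$ be an infinite ordinal. If $T_S$ has an $\alpha$-cover, then $\mu(S)<\alpha^\omega$.
\end{theorem}

\begin{proof}
Define $M$ from the given cover. Number the types from $0$ to $m$, and let $c(s)$ be the number of the type of $s$. By Lemma \ref{lem:M}, the maps $\Lambda_1,\dots,\Lambda_k,c,m-c$ form an $(\alpha+2)$-cover of $M$. By Lemma \ref{lem:digits} and Proposition \ref{prop:transitive}, $|M|<\alpha^\omega$. It remains to show that $\mu(S)\leq|M|$.

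We prove the following by induction on the ordinal $\beta<\mu(S)$: if $s(x)$ has rank at least $\beta$ in $S(x)$ for every $x\in X_s$, then $s$ has rank at least $\beta$ in $M$. Given such an $s$ and any $\beta'<\beta$, we define a marking $s'$ on $X_s$ together with the points $x_i(s)$.
\begin{itemize}
\item For $x\in X_s$, let $s'(x)$ be a proper extension of $s(x)$ of rank at least $\beta'$ in $S(x)$.
\item For $x=x_i(s)\notin X_s$, let $s'(x)$ be any member of $S(x)$ of rank at least $\beta'$. There is one, because $|S(x)|\geq\mu(S)>\beta'$.
\end{itemize}
Then $s\to s'$ is a step of $M$, and $s'$ has rank at least $\beta'$ by the induction hypothesis. Since $\beta'<\beta$ was arbitrary, $s$ has rank at least $\beta$.

In particular, the empty marking has rank at least $\beta$ for every ordinal $\beta<\mu(S)$. Hence $\mu(S)\leq|M|$.
\end{proof}

\section{The converse}

A single point $x$ with a well-founded forest is enough to produce a cover.

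\begin{lemma}\label{lem:upper}
If $\mu(S)<\infty$, then $T_S$ is the union of a relation of height $\omega$ and a relation of height at most $\mu(S)+\omega$. If $\mu(S)\leq\omega$, then $T_S$ is the union of two relations of height $\omega$.
\end{lemma}

\begin{proof}
Choose $x$ with $|S(x)|=\mu(S)$, and consider the relation $\rhd$ on $\NN\cup S(x)$. A sequence has the same rank here as in $S(x)$. By induction, a number $t$ has rank at most $\mu(S)+t$.

If $\mu(S)\leq\omega$, all ranks are finite. Indeed, the rank of a sequence is at most the rank of its prefix of length one. So the sequences with first entry less than $t$ have finite ranks with a common finite bound, and by induction the number $t$ has finite rank.

For a state $v=(n,a,b,p,q)$ let $f_1(v)=a(x\res n)$, and let $f_2(v)$ be the rank of $b(x\res n)$. Condition \eqref{eq:step} at $\sigma'=x\res n'$ says that each step decreases $f_1$ or $f_2$.
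\end{proof}

\begin{theorem}\label{thm:equivalence}
For every family $S$ and every infinite ordinal $\alpha$, the relation $T_S$ has an $\alpha$-cover if and only if $\mu(S)<\alpha^\omega$. In particular $T_S$ is disjunctively well-founded if and only if some $S(x)$ is well-founded, and in that case two well-founded relations suffice.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{thm:main}. If $\mu(S)<\alpha^\omega$, then also $\mu(S)+\omega<\alpha^\omega$, and we apply Lemmas \ref{lem:upper} and \ref{lem:digits}.
\end{proof}

\section{The disjunctive heights of primitive recursive relations}

We identify a class of primitive recursive relations with the set of their indices, and completeness refers to many-one reductions. We use the following standard facts of effective descriptive set theory \cite{Mos}.
\begin{itemize}
\item[(F1)] (Tree normal form.) If $Y\subseteq\NN$ is $\Sigma^1_2$, there are uniformly primitive recursive families $S_e$ such that $e\in Y$ if and only if some $S_e(x)$ is well-founded. For a $\boldsymbol\Sigma^1_2$ set $Y\subseteq2^\NN$ the same holds with families $S_y$ depending continuously on $y$.
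\item[(F2)] Every $\Sigma^1_1$ predicate of numbers and sets has the form $\exists w\in2^\NN\,\Phi$, where $\Phi$ is $\Pi^0_2$.
\item[(F3)] (Kond\^o--Addison.) Every non-empty $\Sigma^1_2$ subset of $2^\NN$ has a $\Delta^1_2$ member.
\item[(F4)] (Kleene.) The $\Pi^1_1$ predicates are closed under existential quantification over hyperarithmetical sets.
\end{itemize}

\subsection{Recognizing disjunctive well-foundedness}

\begin{lemma}\label{lem:pi02}
For each $\Pi^0_2$ set $G\subseteq2^\NN$ there is, uniformly, a primitive recursive family $S_G$ such that $|S_G(x)|\leq\omega$ for $x\in G$, and $|S_G(x)|=\infty$ for $x\notin G$.
\end{lemma}

\begin{proof}
Write $x\in G$ as $\forall m\,\exists n\,\theta(m,x\res n)$, with $\theta$ primitive recursive. Put in $S_G(\sigma)$ the constant sequence of value $m$ and length $l\geq1$ whenever $\sigma$ has at least $l$ bits and $\theta(m,\sigma\res n)$ fails for all $n\leq l$. Then $S_G(x)$ consists of one chain, possibly empty, for each $m$. These chains are all finite exactly when $x\in G$.
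\end{proof}

\begin{theorem}\label{thm:complete}
For primitive recursive relations on $\NN$:
\begin{enumerate}
\item being a finite union of well-founded relations is $\Sigma^1_2$-complete;
\item being a finite union of relations of height $\omega$ is $\Sigma^1_1$-complete.
\end{enumerate}
The same holds for unions of $k$ relations, for each fixed $k\geq2$. In all cases hardness holds for triangle-free relations.
\end{theorem}

\begin{proof}
The first property says that some finite colouring of the steps has no infinite monochromatic chain, so it is $\Sigma^1_2$. The second says that an $\omega$-cover exists, so it is $\Sigma^1_1$. Fixing $k$ does not affect these bounds.

Let $Y$ be $\Sigma^1_2$ and take $S_e$ from (F1). By Theorem \ref{thm:equivalence}, $T_{S_e}$ is a union of two well-founded relations if $e\in Y$, and it has no cover if $e\notin Y$.

Let $Y$ be $\Sigma^1_1$. By (F2) there are uniformly $\Pi^0_2$ sets $G_e$ such that $e\in Y$ if and only if $G_e\neq\emptyset$. Put $S_e=S_{G_e}$. If $e\in Y$, then $\mu(S_e)\leq\omega$, and $T_{S_e}$ is a union of two relations of height $\omega$ by Lemma \ref{lem:upper}. If $e\notin Y$, then $\mu(S_e)=\infty$ and $T_{S_e}$ has no cover.

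All these relations are triangle-free by Lemma \ref{lem:triangle}.
\end{proof}

\begin{corollary}
Some primitive recursive relation is a union of two relations of height $\omega$, but is not a finite union of hyperarithmetical well-founded relations.
\end{corollary}

\begin{proof}
Assume not, and apply the second reduction above to a $\Sigma^1_1$-complete set $Y$. Then $e\in Y$ if and only if some hyperarithmetical finite colouring of the steps of $T_{S_e}$ has no infinite monochromatic chain. By (F4), $Y$ would be $\Pi^1_1$.
\end{proof}

A \emph{homomorphism} between relations is a map which sends steps to steps. Covers pull back along homomorphisms. So if $O$ is not disjunctively well-founded, a homomorphism from $O$ to $T$ shows that $T$ is not either. For transitive $T$ one such obstruction is enough, namely the infinite homogeneous sequence.

\begin{corollary}\label{cor:obstructions}
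Let $\mathcal O$ be a countable, or more generally $\boldsymbol\Sigma^1_2$, set of relations on $\NN$, none of which is disjunctively well-founded. Then some triangle-free relation on $\NN$ is not disjunctively well-founded and admits no homomorphism from a member of $\mathcal O$.
\end{corollary}

\begin{proof}
Assume not. Let $Y\subseteq2^\NN$ be $\boldsymbol\Sigma^1_2$ and not $\boldsymbol\Pi^1_2$, and take $S_y$ from (F1). By Theorem \ref{thm:equivalence}, $y\notin Y$ if and only if there are $O\in\mathcal O$ and a homomorphism from $O$ to $T_{S_y}$. This condition is $\boldsymbol\Sigma^1_2$, a contradiction.
\end{proof}

\subsection{The ordinals which occur}

\begin{definition}
An ordinal is \emph{$\Sigma^1_1$-minimal} if it is the least order type of a well-order in some $\Sigma^1_1$ class of linear orders of $\NN$.
\end{definition}

\begin{theorem}\label{thm:spectrum}
For an ordinal $\beta>\omega$ the following are equivalent:
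\begin{enumerate}
\item $\beta=\dht(T)$ for some primitive recursive relation $T$;
\item $\beta=\dht(T)$ for some triangle-free primitive recursive relation $T$;
\item $\beta$ is $\Sigma^1_1$-minimal and has the form $\omega^{\omega^\gamma}$.
\end{enumerate}
These ordinals are less than $\delta^1_2$, and their supremum is $\delta^1_2$.
\end{theorem}

\begin{proof}
Clearly 2 implies 1. Assume 1. By Lemma \ref{lem:digits}, $\beta$ has the required form. It is countable, since well-founded relations on $\NN$ have countable height. Consider the linear orders $L$ of $\NN$ for which there are finitely many maps from $\NN$ to $L$ such that each step of $T$ decreases one of them. They form a $\Sigma^1_1$ class, and a well-order belongs to it exactly when its type is at least $\beta$. This proves 3.

Assume 3, and let $\mathcal A$ be a $\Sigma^1_1$ class which witnesses it. We view each $x\in2^\NN$ as a code of a pair $(L_x,w_x)$, where $L_x$ is a binary relation on $\NN$. By (F2), $\mathcal A=\{L_x:x\in G\}$ for some $\Pi^0_2$ set $G$. Let $S(\sigma)$ consist of:
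\begin{itemize}
\item the members of $S_G(\sigma)$, with all their entries doubled;
\item the sequences $\langle2u_0+1,\dots,2u_j+1\rangle$ such that the bits of $\sigma$ already show that $u_0,\dots,u_j$ is descending in the coded relation.
\end{itemize}
This is a primitive recursive family. The forest $S(x)$ is well-founded exactly when $x\in G$ and $L_x$ is a well-order. In that case the first part has height at most $\omega$, and the height of the second part is the type of $L_x$, which is infinite. Hence $\mu(S)=\beta$. We have $\beta<\beta^\omega$, while $\alpha^\omega\leq\beta$ for $\omega\leq\alpha<\beta$. So $\dht(T_S)=\beta$ by Theorem \ref{thm:equivalence}, and 2 follows from Lemma \ref{lem:triangle}.

The well-orders in a $\Sigma^1_1$ class form a $\Sigma^1_2$ set. By (F3), every $\Sigma^1_1$-minimal ordinal is therefore less than $\delta^1_2$. Assume that the ordinals in 1 were all bounded by the type of a $\Delta^1_2$ well-order $W$ of $\NN$. Then a primitive recursive relation would be disjunctively well-founded if and only if it had a cover with values in $W$. This condition is $\Sigma^1_1$ in $W$, hence $\Delta^1_2$, against Theorem \ref{thm:complete}.
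\end{proof}

\begin{corollary}\label{cor:models}
Let $\mathsf Z$ be a recursively axiomatized set theory which extends Kripke--Platek set theory with Infinity and has a transitive model. Then the least ordinal height of a transitive model of $\mathsf Z$ is the disjunctive height of a triangle-free primitive recursive relation. In particular, so is $\ck$.
\end{corollary}

\begin{proof}
The linear orders of $\NN$ isomorphic to the ordinals of a countable model of $\mathsf Z$ form a $\Sigma^1_1$ class. A model whose ordinals are well-ordered is well-founded, because it has a rank function. By the L\"owenheim--Skolem Theorem and the Mostowski collapse, the least type of a well-order in the class is the ordinal in the statement. This ordinal is admissible and greater than $\omega$, hence of the form $\omega^{\omega^\gamma}$. So Theorem \ref{thm:spectrum} applies. For Kripke--Platek set theory with Infinity the ordinal is $\ck$.
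\end{proof}

\section{The Termination Theorem along a set of distances}

We now return to programs. Let $R$ be a transition relation, which we take to be already restricted to the accessible states. For a set $D$ of positive integers put $R^D=\bigcup_{d\in D}R^d$.

\begin{definition}
$D$ is \emph{sound at height $\alpha$} if every relation $R$ such that $R^D$ has an $\alpha$-cover is well-founded. $D$ is \emph{sound} if it is sound at every height.
\end{definition}

By the Termination Theorem, the set of all positive integers is sound. Let $E_D$ be the relation on $\NN$ whose steps are $u\to u+d$, for $u\in\NN$ and $d\in D$.

\begin{lemma}\label{lem:sound}
$D$ is sound at height $\alpha$ if and only if $E_D$ has no $\alpha$-cover.
\end{lemma}

\begin{proof}
The successor relation $R$ on $\NN$ is not well-founded, and $R^D=E_D$. This gives one direction. Conversely, if $v_0\to v_1\to\cdots$ is an infinite chain of some relation $R$, then $u\mapsto v_u$ is a homomorphism from $E_D$ to $R^D$. So an $\alpha$-cover of $R^D$ gives one of $E_D$.
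\end{proof}

In particular, soundness at height $\omega$ is Dickson's Lemma along $D$. It says that for every $k$ and every sequence $(y_u)$ in $\NN^k$, there are $u\in\NN$ and $d\in D$ with $y_u\leq y_{u+d}$ in all coordinates.

\subsection{From relations to sets of distances}

For an irreflexive relation $T$ on $\NN$ we define
\[
 D_T=\{3^{m'}-3^m:\ m<m'\text{ and }m\to m'\text{ is a step of }T\}.
\]
If $T$ is primitive recursive then so is $D_T$, uniformly.

\begin{proposition}\label{prop:transfer}
Let $T$ be an irreflexive relation on $\NN$ and let $\alpha$ be infinite. Then $D_T$ is sound at height $\alpha$ if and only if $T$ has no $\alpha$-cover.
\end{proposition}

\begin{proof}
Put $E=E_{D_T}$. By Lemma \ref{lem:sound} we have to show that $E$ has an $\alpha$-cover if and only if $T$ has one. If $F_1,\dots,F_k$ cover $E$, then the maps $m\mapsto F_i(3^m)$ cover the steps $m\to m'$ of $T$ with $m<m'$. The identity map covers the others.

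Conversely, let $f_1,\dots,f_k$ be an $\alpha$-cover of $T$. Each $u\in\NN$ has a unique expansion $u=\sum_j\varepsilon_j(u)3^j$ with digits in $\{-1,0,1\}$. Let $\nu(u)$ and $\pi(u)$ be the numbers of digits equal to $-1$ and to $1$, respectively. Let $\ell(u)$ be the least $l$ such that all digits in positions $j\geq l$ vanish; equivalently, the least $l$ with $2u<3^l$. Let $c(u)\in\{0,\dots,11\}$ code the triple
\[
 (\ell(u)\bmod2,\ \nu(u)\bmod2,\ \pi(u)\bmod3).
\]
We claim that $E$ is covered by the maps
\[
 c(u),\qquad 11-c(u),\qquad 3^{\ell(u)}-u,\qquad \nu(u),\qquad
 F_i(u)=\bigoplus_{\varepsilon_j(u)=1}f_i(j)\quad(1\leq i\leq k),
\]
where $\oplus$ is the natural sum. Their values are less than $\alpha\cdot\omega$, so the claim and Lemma \ref{lem:digits} give an $\alpha$-cover.

Take a step $u\to u'=u+3^{m'}-3^m$, where $m<m'$ and $m\to m'$ in $T$. It is covered whenever $c$ changes. If $m'\leq\ell(u)$, then $u<u'$ and $2u'<3^{\ell(u)+1}$. So either $\ell$ increases by one and $c$ changes, or $\ell$ is unchanged and $3^{\ell(u)}-u$ decreases.

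Assume that $m'>\ell(u)$. Adding $3^{m'}$ only creates a digit $1$ in position $m'$. For the subtraction of $3^m$ we have three possibilities.
\begin{itemize}
\item $\varepsilon_m(u)=1$. This digit becomes $0$. In each $F_i$ the summand $f_i(m)$ is replaced by $f_i(m')$, so some $F_i$ decreases.
\item $\varepsilon_m(u)=0$. This digit becomes $-1$. So $\nu$ increases by one and $c$ changes.
\item $\varepsilon_m(u)=-1$. Let $h\geq1$ be least such that $\varepsilon_{m+h}(u)\neq-1$. Then $m+h\leq\ell(u)<m'$. The digits in positions $m,\dots,m+h-1$ become $1$, and the digit in position $m+h$ drops by one. So $\nu$ decreases, unless $h=1$ and $\varepsilon_{m+1}(u)=0$. In that case $\pi(u')=\pi(u)+2$, and $c$ changes.\qedhere
\end{itemize}
\end{proof}

For instance, let $T$ be the relation ``greater than'' of a primitive recursive well-order of type $\omega^\omega$. It is well-founded, but by the bound of \cite{BOS} it has no $\omega$-cover. So $D_T$ is sound at height $\omega$ and is not sound.

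Recall that $D$ is \emph{sum-free} if $d_1+d_2\notin D$ for all $d_1,d_2\in D$. For such a set, $E_D$ has no homogeneous sequence of length three.

\begin{lemma}\label{lem:sumfree}
If $T$ is triangle-free, then $D_T$ is sum-free.
\end{lemma}

\begin{proof}
Assume that $(3^{a'}-3^a)+(3^{b'}-3^b)=3^{c'}-3^c$, for steps $a\to a'$, $b\to b'$, $c\to c'$ with $a<a'$, $b<b'$, $c<c'$. A sum of three powers of $3$ determines the three exponents, as we see from its ordinary ternary expansion. So $\{a',b',c\}=\{a,b,c'\}$ as multisets. The least element is none of $a',b',c'$. Hence it equals $c$, and by symmetry we may assume that it equals $a$. Then $\{a',b'\}=\{b,c'\}$, which gives $a'=b$ and $b'=c'$. So $a,a',b'$ form a triangle.
\end{proof}

\subsection{The sound sets}

\begin{theorem}\label{thm:distances}
For primitive recursive sets $D$ of positive integers:
\begin{enumerate}
\item soundness is $\Pi^1_2$-complete;
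\item soundness at height $\omega$ is $\Pi^1_1$-complete;
\item an ordinal $\beta>\omega$ is the first height at which some such $D$ is not sound if and only if $\beta$ is $\Sigma^1_1$-minimal and has the form $\omega^{\omega^\gamma}$.
\end{enumerate}
The sets which witness hardness in 1 and 2, and existence in 3, may be taken sum-free.
\end{theorem}

\begin{proof}
The relation $E_D$ is primitive recursive, uniformly in $D$. So the upper bounds in 1 and 2, and the necessity of the condition in 3, follow from Lemma \ref{lem:sound} and Theorems \ref{thm:complete} and \ref{thm:spectrum}. For the other directions, take the triangle-free relations $T$ given by these two theorems. They are irreflexive, and we apply Proposition \ref{prop:transfer} and Lemma \ref{lem:sumfree} to $D_T$.
\end{proof}

By Corollary \ref{cor:models} we may take $\beta=\ck$. This gives a sum-free primitive recursive set of distances along which the Termination Theorem is true whenever the heights of the relations are computable ordinals, and is false in general.

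\end{document}
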